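\documentclass[10pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\T}{\mathcal{T}}

\title{Why Does the Bellman Equation Have So Many Solutions?\\
A Short Proof for Linear Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
You, Molu and Abraham state that the Bellman equation of a controllable and observable linear-quadratic problem with $n$ states has at least $\binom{2n}{n}$ solutions, exactly one of which is stabilizing and optimal.
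We prove this from one identity and two short lemmas, in continuous and discrete time together, and without their diagonalizability assumption.
The Bellman operator permutes a family of paraboloids, so the lower envelope of any invariant subfamily is a solution.
Their formal version of the claim counts solutions of the algebraic Riccati equation instead, and that version is \textbf{false} for every $n\ge2$.
We give a counterexample and prove the sharp replacement, $2^n$.
The binomial bound thus requires non-quadratic solutions, and in continuous time we show that it can require nonsmooth (viscosity) solutions.
\end{abstract}

\section{Introduction}

Value-based reinforcement learning fits a function to the Bellman equation and then acts greedily with respect to it.
If the equation has several solutions, a perfect fit can give a useless controller.
\citet{you2025} quantify this for the linear-quadratic regulator (LQR): their main result is that there are at least $\binom{2n}{n}$ solutions and that just one stabilizes the system.
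They argue by choosing $n$ of the $2n$ eigenvectors of a Hamiltonian matrix and turning each choice into a solution of the algebraic Riccati equation.

\medskip
\emph{The result appears in their paper in two forms, which are not equivalent.}

\textbf{Counting Functions:}
Their abstract and introduction count solutions of the Bellman equation.
We prove this form for every controllable and observable system they consider, without counting additive constants.
In continuous time our solutions satisfy the dynamic programming identity exactly, and its differential form in the viscosity sense.

\textbf{Counting Matrices:}
Their Corollary~6 counts solutions of the Riccati equation.
We cannot prove this form, because it is false: a choice of eigenvectors need not yield a matrix.
We prove corrected versions instead.

\medskip
The contributions are:
\begin{enumerate}
\item A self-contained proof of the first form (Theorem~\ref{thm:main}). It gives at least $4^n$ solutions from one explicit formula, and uses no Riccati equation and no selection of eigenvectors.
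\item Counterexamples showing that the bound fails for quadratic solutions, and can fail for $C^1$ solutions.
\item The correct matrix count: at least $2^n$, and exactly $\binom{2n}{n}$ for single-input systems and for almost all data.
\end{enumerate}

Section~\ref{sec:background} fixes definitions and Section~\ref{sec:main} contains the whole main proof.
Section~\ref{sec:failure} gives the counterexamples, Section~\ref{sec:repair} repairs the matrix statement, and Section~\ref{sec:related} credits and compares earlier arguments.

\section{Background}\label{sec:background}

\subsection{Problem Setting}

Time runs over $\R$ or $\mathbb{Z}$. A \emph{trajectory} is a pair $\xi=(x,u)$ with values in $\R^n\times\R^m$, with $u$ locally square integrable, such that
\[
\dot x=Ax+Bu\qquad\text{or}\qquad x(k+1)=Ax(k)+Bu(k).
\]
The running cost is $l(x,u)=x^\top Qx+u^\top Ru$, with symmetric $Q\succeq0$ and $R\succ0$.
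Throughout, \textbf{$(A,B)$ is controllable and $(Q,A)$ is observable}.
In discrete time $A$ is invertible, as it must be to define the Hamiltonian matrix of \citet{you2025}.
Trajectories form a vector space, on which we put
\[
\langle\xi,\tilde\xi\rangle_{s,t}=\int_s^t\big(x^\top Q\tilde x+u^\top R\tilde u\big),
\qquad
\J_{s,t}(\xi)=\langle\xi,\xi\rangle_{s,t}.
\]
In discrete time the integral means the sum over $s\le k<t$.
The \emph{value function} at $x_0$ is the infimum of $\J_{0,\infty}$ over all trajectories starting at $x_0$.

\subsection{Bellman Equation}

For a horizon $T>0$, the Bellman operator is
\[
(\T_T\V)(x_0)=\inf\big\{\J_{0,T}(\xi)+\V(x(T)):\ x(0)=x_0\big\}.
\]

\begin{definition}
A \emph{solution} of the Bellman equation is a continuous $\V:\R^n\to\R$ with $\V(0)=0$ and $\T_T\V=\V$ for all $T>0$.
A trajectory is \emph{greedy} for $\V$ if $\V(x(0))=\J_{0,T}(\xi)+\V(x(T))$ for all $T>0$.
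The solution is \emph{stabilizing} if from every initial state some greedy trajectory has $x(t)\to0$.
\end{definition}

The condition $\V(0)=0$ excludes the trivial family $\V+c$.
In discrete time $\T_T=(\T_1)^T$, so the definition is the usual equation $\V(x)=\inf_u[l(x,u)+\V(Ax+Bu)]$.
In continuous time it is the integrated form of the Hamilton--Jacobi--Bellman (HJB) equation
\begin{equation}\label{eq:hjb}
-\min_u\big[l(x,u)+\nabla\V(x)^\top(Ax+Bu)\big]=0,
\end{equation}
to which we return in Corollary~\ref{cor:hjb}.

\section{On the Solution Set of the Bellman Equation}\label{sec:main}

We first find two families of special trajectories. We use them to apply the Bellman operator to a paraboloid, and then take lower envelopes.

\subsection{Stable and Unstable Extremals}

An \emph{extremal} is a trajectory together with a costate $y$ such that
\[
\begin{aligned}
Ru&=-B^\top y, & -\dot y&=Qx+A^\top y &&\text{(continuous time)},\\
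Ru(k)&=-B^\top y(k+1),\quad & y(k)&=Qx(k)+A^\top y(k+1)\quad&&\text{(discrete time)}.
\end{aligned}
\]
For $z=(x,y)$ these equations and the dynamics read $\dot z=Hz$ or $z(k+1)=Hz(k)$, which defines the Hamiltonian matrix $H$.
The discrete recursion can be solved in both directions because $A$ is invertible.
So each $z(0)\in\R^{2n}$ determines one extremal, defined for all time.

For an extremal $\xi$ and \emph{any} trajectory $\tilde\xi$,
\begin{equation}\label{eq:key}
\boxed{\ \langle\xi,\tilde\xi\rangle_{s,t}=y(s)^\top\tilde x(s)-y(t)^\top\tilde x(t).\ }
\end{equation}
Indeed, the rate of decrease of $y^\top\tilde x$ is
\[
(Qx+A^\top y)^\top\tilde x-y^\top(A\tilde x+B\tilde u)=x^\top Q\tilde x+u^\top R\tilde u .
\]
In discrete time the same line, with $y$ evaluated at $k+1$, is the decrease over step $k$.

\begin{lemma}\label{lem:graphs}
There are symmetric matrices $P_+\succ0\succ P_-$ such that the extremals with $y(0)=P_\pm x(0)$ are exactly those that tend to $0$ as $t\to\pm\infty$.
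They satisfy $y(t)=P_\pm x(t)$ for all $t$.
\end{lemma}

\begin{proof}
A nonzero extremal has positive cost on every half-line.
Otherwise $u$, $Qx$ and $B^\top y$ vanish there, so $x$ evolves under $A$ alone and $y$ evolves backward under $A^\top$ alone.
Observability then gives $x=0$ and controllability gives $y=0$.

This fact and \eqref{eq:key} also hold for complex extremals, with conjugate transposes.
An eigenvalue of $H$ on the imaginary axis (in discrete time, the unit circle) would give a nonzero extremal with $y^*x$ constant, hence with zero cost.
So there is none, and $\R^{2n}=E_+\oplus E_-$, where the invariant subspace $E_\pm$ consists of the $z(0)$ with $z(t)\to0$ as $t\to\pm\infty$.
By \eqref{eq:key},
\[
y(0)^\top\tilde x(0)=\langle\xi,\tilde\xi\rangle_{0,\infty}\ \text{ on }E_+,
\qquad
y(0)^\top\tilde x(0)=-\langle\xi,\tilde\xi\rangle_{-\infty,0}\ \text{ on }E_- .
\]
These forms are symmetric, and respectively positive and negative definite.
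In particular $(x,y)\mapsto x$ is injective on $E_+$ and on $E_-$.
Their dimensions add up to $2n$, so both equal $n$.
Thus $E_\pm$ is the graph of a matrix $P_\pm$, and the display gives its symmetry and sign.
\end{proof}

Call these extremals \emph{stable} ($+$) and \emph{unstable} ($-$). One of each kind starts at every state.
Let $\Psi_ta$ be the state at time $t$ of the unstable extremal starting at $a$.
Then $(\Psi_t)$ is a group of linear maps, and $\Psi_t\to0$ as $t\to-\infty$.

\subsection{Paraboloids under the Bellman Operator}

Put $\Delta=P_+-P_-\succ0$ and $|x|_\Delta^2=x^\top\Delta x$. For $a\in\R^n$ define
\[
\varphi_a(x)=x^\top P_-x+|x-a|_\Delta^2 .
\]
This is $x^\top P_+x$ plus an affine function of $x$.

\begin{lemma}\label{lem:permute}
For all $a$ and $T>0$ we have $\T_T\,\varphi_{\Psi_Ta}=\varphi_a$.
The unique minimizer from $x_0$ is the sum of the unstable extremal starting at $a$ and the stable extremal starting at $x_0-a$.
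\end{lemma}

\begin{proof}
Let $a(t)=\Psi_ta$ and $b(t)$ be the states of these two extremals, and let $\xi$ be their sum.
Its state is $x=a+b$ and its costate is $y=P_-a+P_+b=P_-x+\Delta b$. Hence, at every time,
\[
\nabla\varphi_a(x)=2y,\qquad \varphi_a(x)=y^\top x-a^\top\Delta b .
\]
Applying \eqref{eq:key} to the two extremals in both orders and subtracting shows that $a^\top\Delta b$ is constant in time.
So \eqref{eq:key} with $\tilde\xi=\xi$ gives
\[
\J_{0,T}(\xi)+\varphi_{a(T)}(x(T))=\varphi_{a(0)}(x_0).
\]
Any trajectory from $x_0$ is $\xi+\tilde\xi$ with $\tilde x(0)=0$. Using it in place of $\xi$ changes the left side by
\[
2\big[\langle\xi,\tilde\xi\rangle_{0,T}+y(T)^\top\tilde x(T)\big]
+\J_{0,T}(\tilde\xi)+\tilde x(T)^\top P_+\tilde x(T).
\]
The bracket is zero by \eqref{eq:key}, and the rest is positive unless $\tilde u$ vanishes before time $T$.
\end{proof}

\subsection{General Solutions and Their Closed-Loop Behavior}

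Call $N\subseteq\R^n$ \emph{invariant} if it is closed, contains $0$, and satisfies $\Psi_tN=N$ for all $t$. Define
\begin{equation}\label{eq:VN}
\V_N(x)=\min_{a\in N}\varphi_a(x)=x^\top P_-x+\operatorname{dist}_\Delta(x,N)^2 .
\end{equation}

\begin{theorem}\label{thm:main}
In continuous and in discrete time, the Bellman equation has at least $4^n>\binom{2n}{n}$ solutions of the form $\V_N$.
Among all of its solutions, \textbf{exactly one} is stabilizing, namely $x^\top P_+x$.
This is the value function, and its greedy trajectories are optimal.
\end{theorem}

\begin{proof}
\emph{Count.}
Each $\V_N$ is continuous and vanishes at $0$. Since infima commute, Lemma~\ref{lem:permute} gives
\[
\T_T\V_N=\inf_{a\in N}\T_T\,\varphi_{\Psi_Ta}=\inf_{a\in N}\varphi_a=\V_N .
\]
Distinct sets give distinct solutions, because $N=\{x:\V_N(x)=x^\top P_-x\}$.

A nonzero orbit $\Psi_ta$ tends to $0$ as $t\to-\infty$. It tends to infinity as $t\to+\infty$, since $|a|\le\|\Psi_{-t}\|\,|\Psi_ta|$.
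So each orbit together with $0$ is an invariant set.
If time is discrete or $n\ge2$, the orbits are null sets that partition $\R^n$, so there are uncountably many.
If time is continuous and $n=1$, take the four sets $\{0\}$, $[0,\infty)$, $(-\infty,0]$ and $\R$.

\emph{Stability.}
By Lemma~\ref{lem:permute} with $a=0$, the greedy trajectories of $\V_{\{0\}}=x^\top P_+x$ are the stable extremals, so this solution is stabilizing.
Let $\V$ and $\W$ be stabilizing solutions. Along a $\W$-greedy trajectory from $x_0$ that tends to $0$,
\[
\V(x_0)\le\J_{0,T}(\xi)+\V(x(T))=\W(x_0)-\W(x(T))+\V(x(T))\longrightarrow\W(x_0).
\]
Thus $\V\le\W$, and by symmetry $\V=\W$.

\emph{Optimality.}
Let $\xi$ be the stable extremal from $x_0$, whose cost is $x_0^\top P_+x_0$. Let $\tilde\xi$ be any trajectory from $x_0$ with finite cost.
Since $\V_{\R^n}=x^\top P_-x$ is a solution,
\[
-\tilde x(T)^\top P_-\tilde x(T)\le\J_{0,\infty}(\tilde\xi)-x_0^\top P_-x_0 ,
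\]
so $\tilde x$ is bounded. Now \eqref{eq:key} gives $\langle\xi,\tilde\xi-\xi\rangle_{0,\infty}=0$, and therefore
$\J_{0,\infty}(\tilde\xi)=\J_{0,\infty}(\xi)+\J_{0,\infty}(\tilde\xi-\xi)\ge\J_{0,\infty}(\xi)$.
\end{proof}

This completes the main proof. It also identifies a greedy trajectory for every $\V_N$.
If $a\in N$ is a $\Delta$-nearest point to $x_0$, the minimizer in Lemma~\ref{lem:permute} satisfies
\begin{equation}\label{eq:greedy}
\V_N(x_0)=\J_{0,T}(\xi)+\varphi_{\Psi_Ta}(x(T))\ge\J_{0,T}(\xi)+\V_N(x(T))\ge\V_N(x_0).
\end{equation}
In particular the unstable extremals starting in $N$ are greedy.
So if $N\ne\{0\}$, greedy trajectories escape to infinity from arbitrarily near the origin.

\subsection{The Differential and Discounted Cases}

\begin{corollary}\label{cor:hjb}
In continuous time, each $\V_N$ is a viscosity solution of \eqref{eq:hjb} and satisfies \eqref{eq:hjb} wherever it is differentiable.
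If $H$ is diagonalizable over $\R$, at least $4^n$ of the $\V_N$ are $C^1$.
\end{corollary}

\begin{proof}
Let $\psi$ be differentiable at $x_0$ with $\psi(x_0)=\V_N(x_0)$, and put
$h=\min_u[l(x_0,u)+\nabla\psi(x_0)^\top(Ax_0+Bu)]$.
If $\psi\ge\V_N$ near $x_0$, then $\psi(x_0)\le\J_{0,T}(\xi)+\psi(x(T))$ for each constant control and small $T$.
Dividing by $T$ and letting $T\to0$ gives $h\ge0$.
If $\psi\le\V_N$ near $x_0$, the reverse inequality holds along the smooth greedy trajectory in \eqref{eq:greedy}, so $h\le0$.
These are the two viscosity inequalities. At a point of differentiability, $\psi=\V_N$ satisfies both.

The generator of $\Psi_t$ is similar to $H|_{E_-}$, so under the extra hypothesis it has a real eigenbasis $v_1,\dots,v_n$.
Take $N=I_1v_1+\dots+I_nv_n$, where each $I_j$ is $\{0\}$, $[0,\infty)$, $(-\infty,0]$ or $\R$.
These are $4^n$ distinct convex invariant sets.
In a Euclidean space, the squared distance to a nonempty closed convex set is $C^1$ \citep{moreau1965}.
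\end{proof}

Uniqueness also holds among all $C^1$ solutions of \eqref{eq:hjb} that vanish at $0$.
By integration, such a function satisfies $\V(x(0))\le\J_{0,T}(\xi)+\V(x(T))$, with equality along its closed loop. The stability step used nothing else.

\paragraph{Discounting}
Weight the running cost by $\rho^{2t}$ and the terminal term by $\rho^{2T}$, where $0<\rho\le1$.
The substitution $\xi(t)\mapsto\rho^t\xi(t)$ removes the discount from the running cost.
It replaces $(A,B)$ by $(A+(\log\rho)I,B)$ in continuous time and by $(\rho A,\rho B)$ in discrete time, which preserves our hypotheses.
Build $\varphi_a$ and $\Psi_t$ from the new data.
Since $\rho^{2T}\varphi_c(x)=\varphi_{\rho^Tc}(\rho^Tx)$, Lemma~\ref{lem:permute} says that the discounted operator sends $\varphi_{\rho^{-T}\Psi_Ta}$ to $\varphi_a$.
The group $\rho^{-t}\Psi_t$ still tends to $0$ as $t\to-\infty$, so the count is unchanged.
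The comparison of $\V$ and $\W$, with a factor $\rho^{2T}$ on the terminal terms, shows that at most one solution is stabilizing.

\section{A Failure Mode in Counting Eigenvectors}\label{sec:failure}

From now on time is continuous. With $G=BR^{-1}B^\top$ we have
$H=\left[\begin{smallmatrix}A&-G\\-Q&-A^\top\end{smallmatrix}\right]$.
For real symmetric $P$, the function $x^\top Px$ solves \eqref{eq:hjb} if and only if
\begin{equation}\label{eq:are}
A^\top P+PA-PGP+Q=0 .
\end{equation}
Corollary~6 of \citet{you2025} asserts that \eqref{eq:are} has at least $\binom{2n}{n}$ solutions whenever our standing hypotheses hold and $H$ is diagonalizable.
This fails even if complex and nonsymmetric matrices are counted.

\begin{proposition}\label{prop:false}
Let $A=0$, $B=R=I$ and $Q=\operatorname{diag}(1^2,2^2,\dots,n^2)$.
All these hypotheses hold, but \eqref{eq:are} has exactly $2^n$ solutions in $\C^{n\times n}$. This is fewer than $\binom{2n}{n}$ when $n\ge2$.
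\end{proposition}

\begin{proof}
The matrices $B$ and $Q$ are invertible, and $H$ has the distinct eigenvalues $\pm1,\dots,\pm n$.
Equation \eqref{eq:are} reads $P^2=Q$. So $P$ commutes with $Q$ and is diagonal, which gives $P=\operatorname{diag}(\pm1,\dots,\pm n)$.
\end{proof}

The eigenvector argument stacks $n$ eigenvectors as $\left[\begin{smallmatrix}P_1\\P_2\end{smallmatrix}\right]$ and sets $P=P_2P_1^{-1}$.
In this example $P_1$ is singular whenever both $j$ and $-j$ are among the chosen eigenvalues.

Corollary~\ref{cor:hjb} still supplies $4^n$ solutions of class $C^1$ here.
When the spectrum is not real, even that class can be too small.

\begin{proposition}\label{prop:rotation}
Let $A=\left[\begin{smallmatrix}0&-1\\1&0\end{smallmatrix}\right]$ and $B=Q=R=I$, so that $H$ has eigenvalues $\pm1\pm i$.
The only $C^1$ solutions of \eqref{eq:hjb} with $\V(0)=0$ are $|x|^2$ and $-|x|^2$.
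\end{proposition}

\begin{proof}
The proof is in Appendix~\ref{app:proofs}.
\end{proof}

Nonsmooth solutions are therefore unavoidable in a theorem that covers all controllable and observable systems.

\section{What Remains True for Matrices}\label{sec:repair}

The uniqueness half of the matrix statement is correct, and the count can be repaired in two ways.

\begin{theorem}\label{thm:matrices}
Consider the solutions of \eqref{eq:are} in $\C^{n\times n}$.
\begin{enumerate}
\item[(a)] $P_+$ is the only one for which all eigenvalues of $A-GP$ have negative real part.
\item[(b)] If $H$ is diagonalizable, there are at least $2^n$. This bound is sharp.
\item[(c)] If $H$ is diagonalizable and $m=1$, there are exactly $\binom{2n}{n}$. For each $n$ and $m$, this count also holds for almost all data.
\end{enumerate}
\end{theorem}

\begin{proof}
Equation \eqref{eq:are} is equivalent to
$H\left[\begin{smallmatrix}I\\P\end{smallmatrix}\right]=\left[\begin{smallmatrix}I\\P\end{smallmatrix}\right](A-GP)$.
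So $P$ is a solution exactly when its graph is $H$-invariant, and $H$ then acts on the graph as $A-GP$.
This action is stable exactly when the graph is the complexification of $E_+$, which proves (a).

For (b), let $N\subseteq\C^n$ be spanned by a subset of an eigenbasis of $A-GP_-$, and let $M$ be its orthogonal complement for the inner product $a^*\Delta b$.
By the proof of Lemma~\ref{lem:permute}, this product is conserved when $a$ follows the unstable flow and $b$ the stable flow.
Since $\Psi_tN=N$, the stable flow preserves $M$.
Hence the matrix $P$ that equals $P_-$ on $N$ and $P_+$ on $M$ has an invariant graph.
The $2^n$ choices are distinct because $N=\ker(P-P_-)$. Proposition~\ref{prop:false} gives sharpness.

Part (c) is proved in Appendix~\ref{app:proofs}.
\end{proof}

The matrices in (b) and (c) need not be real or symmetric, so they need not give quadratic solutions of \eqref{eq:hjb}.

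\section{Related Work}\label{sec:related}

\paragraph{Solutions of Riccati Equations}
The eigenvector method goes back to \citet{potter1966}; see \citet{lancaster1995}.
The matrices $P_\pm$, their gap $\Delta$, and the parametrization of symmetric solutions by invariant subspaces are due to \citet{willems1971}, with developments by \citet{coppel1974} and \citet{shayman1983}.
Formula \eqref{eq:VN} gives Willems's solutions when $N$ is a subspace.
Nonsymmetric solutions are studied by \citet{ferrante2001}, and discrete-time families by \citet{alpago2018}.
Theorem~\ref{thm:matrices} belongs to this classical theory, and we claim no novelty for it.

Lemma~\ref{lem:graphs} is classical too. Deducing the graph property from the monotonicity of $y^*x$ is the indefinite inner product method of \citet{langer1997}; see also \citet{wyss2010}.
Identity \eqref{eq:key} is the usual state--costate duality.
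The uniqueness step and the passage to viscosity solutions are standard dynamic programming arguments \citep{bardi1997}.

\paragraph{Max-Plus Methods}
That the Bellman operator commutes with infima is the starting point of idempotent analysis \citep{kolokoltsov1997}.
Propagating families of quadratics is the basis of the numerical methods of \citet{fleming2000} and \citet{zhang2013}.
The work closest to ours is \citet{akian2006}, who represent all stationary solutions through a max-plus Martin boundary.
They compute that boundary for $A=0$, $B=Q=R=I$. In our sign convention they obtain the non-quadratic solutions $|x|^2-2\max(\nu^\top x,0)^2$ with $|\nu|=1$, which are the $\V_N$ for rays $N$.
Our step is to use the family $\varphi_a$, which the operator simply permutes.
This treats general data without constructing a boundary. We have not found \eqref{eq:VN} for general invariant sets in earlier work.

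\paragraph{Comparison of the Arguments}
\citet{you2025} use four preparatory results in each time domain: invariant subspaces give Riccati solutions, no eigenvalue lies on the stability boundary, the spectrum is symmetric, and the closed loop inherits the chosen eigenvalues.
A complete argument on those lines must also decide when $P_1$ is invertible, and by Proposition~\ref{prop:false} it can guarantee no more than $2^n$ solutions.
Of these steps, the proof of Theorem~\ref{thm:main} keeps only the exclusion of boundary eigenvalues and the graph property of $E_\pm$, both read off from \eqref{eq:key}.
Its count is an exchange of two infima, and the same two lemmas serve both time domains.

\section{Conclusion}

The Bellman equation of the LQR problem has a solution for every invariant set of the unstable flow, and only the set $\{0\}$ gives a stabilizing one.
This confirms the imbalance that \citet{you2025} describe: for $n\ge2$ there are uncountably many non-stabilizing solutions.
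The number $\binom{2n}{n}$ itself is the generic count of complex Riccati solutions, and is not a lower bound for them in general.

The argument relies on linear dynamics and quadratic cost. It does not say which solution a learning algorithm will approach.

\appendix
\section{Additional Proofs}\label{app:proofs}

Neither proof below is needed for Theorem~\ref{thm:main}.

\begin{proof}[Proof of Proposition~\ref{prop:rotation}]
Identify $\R^2$ with $\C$, so that $A$ is multiplication by $i$, and write $\cdot$ for the real inner product.
Extremals satisfy $\dot x=ix-y$ and $\dot y=iy-x$.
For a $C^1$ function $\V$ put $p=\frac12\nabla\V$. Then \eqref{eq:hjb} reads
\begin{equation}\label{eq:rot}
|x|^2+2\,p\cdot ix-|p|^2=0 ,
\end{equation}
which $\pm|x|^2$ satisfy. Let $\V$ be any $C^1$ solution with $\V(0)=0$.

First, the graph of $p$ is a union of extremals. By \eqref{eq:rot}, every trajectory satisfies
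\[
\J_{s,t}(\xi)+\V(x(t))-\V(x(s))=\int_s^t|u+p(x)|^2\ge0 .
\]
By Peano's theorem, through any $x_0$ there is a local trajectory with $u=-p(x)$, and it makes the left side zero.
Perturb its state by $\delta e^{ir}v$ at time $r$, keeping the control, and differentiate at $\delta=0$. With $y(r)=p(x(r))$, and since $v$ is arbitrary,
\[
\int_s^te^{-ir}x(r)\,dr+e^{-it}y(t)-e^{-is}y(s)=0 .
\]
Hence $\dot y=iy-x$. The extremal through $(x_0,p(x_0))$ thus stays in the graph for a short time in both directions.
The graph is closed, so it stays there for all time.

Now let $x_0\ne0$ be a maximum or minimum of $\V$ on a circle centered at $0$.
Then $p(x_0)\cdot ix_0=0$, so \eqref{eq:rot} gives $p(x_0)=\pm x_0$.
The extremal through this point is the spiral $x(t)=e^{(i\mp1)t}x_0$ with $y=\pm x$.
The gradient of $\V\mp|x|^2$ vanishes along the spiral, which accumulates at $0$. So $\V=\pm|x|^2$ on it.

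Two spirals of opposite signs meet at a nonzero point, because $i-1$ and $i+1$ span $\C$ over $\R$.
They would prescribe different values of $\V$ there, so only one sign occurs.
On every circle the maximum and the minimum of $\V$ therefore both equal $\pm|x|^2$, with one fixed sign.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:matrices}(c)]
Let $m=1$. By controllability there is a vector $c$ with $c^\top A^jB=0$ for $0\le j\le n-2$ and $c^\top A^{n-1}B=1$.
The matrix $S$ with rows $c^\top,c^\top A,\dots,c^\top A^{n-1}$ is invertible, since $S[B,AB,\dots,A^{n-1}B]$ is anti-triangular with ones on the anti-diagonal.
If $(x,y)$ is an eigenvector of $H$ with eigenvalue $\lambda$, then $\lambda x-Ax$ is a multiple of $B$, so
\[
Sx=(c^\top x)\,(1,\lambda,\dots,\lambda^{n-1})^\top .
\]
By Lemma~\ref{lem:graphs}, $y=P_\pm x$, with the sign determined by $\lambda$. So $x\ne0$ and each eigenspace is a line.
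Since $H$ is diagonalizable, its eigenvalues are distinct, and it has exactly $\binom{2n}{n}$ invariant subspaces of dimension $n$.
Each is a graph, by the Vandermonde determinant.

For general $m$, regard $(A,B,Q,R^{-1})$ as complex parameters, the last two symmetric.
Call them exceptional if $H$ has a repeated eigenvalue, or an $n$-dimensional invariant subspace that is not a graph.
The first condition is algebraic.
So is the second, because projection along a projective variety, here the Grassmannian, maps algebraic sets to algebraic sets.
Non-exceptional data have exactly $\binom{2n}{n}$ solutions.
A proper algebraic set has measure zero in the real parameters, so one non-exceptional example suffices.

Take $\dot x_j=x_{j+1}$ for $j<n$ and $\dot x_n=u_1$, with $Q=e_1e_1^\top$ and $R=I$.
Then $H$ is a signed permutation matrix with a single cycle of length $2n$, so its eigenvalues are distinct.
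It is also the Hamiltonian matrix of a controllable and observable single-input system, to which the first part applies.
\end{proof}

\end{document}
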